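\documentclass{article}

\usepackage[letterpaper,textheight=9in,textwidth=5.5in,top=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}

\title{Unshuffling Self-Consistent Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A self-consistent prior on arrays, such as the stochastic patching process, is turned into a relational model by permuting its rows and columns at random. We show that in two or more dimensions these permutations hide very little. A single algorithm, told nothing about the law, restores the order of every short-range self-consistent array exactly, up to reversing axes. The only exceptions are interleavings of independent arrays, for which no method can succeed. The algorithm takes quasi-polynomial time and works even when every row and every column is an i.i.d.\ sequence. For arrays that are merely ergodic along their slices we prove a dichotomy: on each axis, either almost all neighboring slices can be identified, or the array splits into interleaved parts that are independent given a zero-entropy skeleton. When the first alternative holds on every axis, the law is identifiable up to reflections among such arrays. The stochastic patching process can be unshuffled in polynomial time, although its Aldous--Hoover limit is pure noise.
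\end{abstract}

%==========================================================
\section{Introduction}
%==========================================================

Partition priors for relational data describe a matrix whose blocks become visible once its rows and columns are suitably ordered~\cite{roy,nakano}. Two properties are asked of such models. Self-consistency lets the prior extend to arrays of any size, and exchangeability expresses that the labels of the nodes mean nothing. Fan et al.~\cite{spp} combine the two very directly. Their Stochastic Patching Process (SPP) is self-consistent under restriction to contiguous sub-arrays, and their relational model applies uniform random permutations to its rows and columns.

This construction raises a basic question. Fan et al.\ compare it to the Aldous--Hoover representation, and they expect the inferred permutations to bring the patches back together. However, as the array grows with fixed patch parameters, its Aldous--Hoover limit has independent entries, so that theory sees no patches at all. In one dimension the loss is real, since a shuffled sequence is only a histogram. What remains of a self-consistent array in higher dimensions after it has been shuffled?

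We answer this question for general laws. For every short-range array that is not an interleaving of independent arrays, one fixed algorithm recovers the order of every axis exactly, up to reversal (Theorem~\ref{thm:exact}). It needs no model, and it does not assume that neighboring rows are similar or even correlated. Its running time on an array of side $N$ is $N^{O(\log N)}$, and a low-degree lower bound suggests that this cannot be improved for matrices. The proof has three steps: (1) no wrong order can imitate a translation-invariant pattern of dependence; (2) the true order exhibits such a pattern; (3) every order that does so can be grown from a small seed.

A second argument removes all assumptions on the decay of dependence. For an array that is ergodic along its slices, each axis has a \emph{period} $g\in\{1,2,\ldots,\infty\}$. Within each residue class modulo $g$, almost all consecutive slices can be identified. Different classes are independent given a skeleton of zero entropy (Theorem~\ref{thm:general}). In particular, if no axis has a finite period, the array is independent noise over a zero-entropy skeleton. This is the form that Aldous and Hoover found for exchangeable arrays, whose skeleton is built from the row and column variables.

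Finally, we return to relational modeling. For SPP and other Poisson patch models with an increasing link function, the order can be found in polynomial time, which confirms the expectation of~\cite{spp} for the self-consistent version of their model.

%==========================================================
\section{Preliminaries}
%==========================================================

\subsection{Self-Consistent Arrays}

Throughout, $D\ge2$, the entries take values in a finite set $A$, $[N]=\{1,\ldots,N\}$, and logarithms have base 2. Suppose that a law is given for the entries of each finite box, that it depends only on the shape of the box, and that these laws agree under restriction. By Kolmogorov's theorem they are the marginals of a translation-invariant random field $X=(X_v)_{v\in\Z^D}$. We call any such field a \emph{self-consistent array}, and write $X_N$ for its restriction to $[N]^D$. Consistency under restriction also guides the design of the Mondrian process~\cite{roy}, the rectangular tiling process~\cite{nakano} and the continuous successor of SPP~\cite{rbp}.

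\subsection{Exchangeability and Hidden Orders}

An infinite matrix whose law is invariant under row and column permutations is a mixture of matrices of the form $F(\xi_i,\eta_j,\nu_{ij})$, with all arguments independent and uniform~\cite{aldous,hoover}. See~\cite{orbanz} for the role of this theorem in Bayesian modeling. It does not apply to a finite shuffled matrix.

The recovery of hidden orders has been studied in several specific models. Statistical seriation assumes a mean matrix of monotone, unimodal or banded shape, observed with independent noise~\cite{flammarion,issartel,even}. The hidden Hamiltonian cycle model has independent edge weights whose law changes along the cycle~\cite{bagaria}. Graph matching aligns two graphs with correlated edges. It was solved first in quasi-polynomial time~\cite{barak,mossel}, and later in polynomial time for dense graphs of any constant correlation~\cite{dingli}. We borrow from~\cite{mossel} the idea of trying all small seeds. We know of no earlier recovery theorem for general stationary laws.

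\subsection{Concentration and Entropy}

We use three published results. The first is the only one needed for exact recovery.

\begin{theorem}[Janson~\cite{janson}]\label{thm:janson}
Let $S$ be a sum of $M$ random variables with values in $[0,1]$, which can be divided into $\chi$ classes of mutually independent variables. Then $P(S-\E S\ge\eta M)\le\exp(-2\eta^2M/\chi)$ for all $\eta>0$.
\end{theorem}

The entropy per entry of $X$ is $\bar h=\lim N^{-D}H(X_N)$.

\begin{theorem}[Shannon--McMillan theorem~\cite{kieffer}]\label{thm:sm}
If $X$ is ergodic and $p_N$ is the law of $X_N$, then $-N^{-D}\log p_N(X_N)\to\bar h$ in probability.
\end{theorem}

The Pinsker $\sigma$-field $\Pi$ is the largest translation-invariant sub-$\sigma$-field of $\sigma(X)$ with zero entropy. We call it the \emph{skeleton} of $X$. Conditioning on $\Pi$ does not change entropy rates, under $\Z^D$ or under a sublattice $n\Z^D$. The skeleton is trivial when $X$ is a factor of an i.i.d.\ field.

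\begin{theorem}[Rudolph and Weiss~\cite{rw}; see also~\cite{danilenko}]\label{thm:rw}
Let $X$ be ergodic, $\Lambda\subset\Z^D$ finite and $\varepsilon>0$. There is an $n$ such that $H(X_{\Lambda+G}\mid\Pi)\ge|G|\,(H(X_\Lambda\mid\Pi)-\varepsilon)$ for every finite $G\subset\Z^D$ whose points are at least $n$ apart.
\end{theorem}

This result is usually stated for free actions. Otherwise $\bar h=0$ and it is trivial.

%==========================================================
\section{Shuffled Arrays}\label{sec:shuffled}
%==========================================================

The $i$th \emph{slice} on axis $d$ consists of the entries with $v_d=i$. For $D=2$ the slices are the rows and columns. A \emph{relabeling} is a tuple $\sigma=(\sigma_1,\ldots,\sigma_D)$ of permutations of $[N]$, acting by $(x\circ\sigma)_v=x_{\sigma_1(v_1),\ldots,\sigma_D(v_D)}$. It is a \emph{reflection} if each $\sigma_d$ is the identity or the reversal $i\mapsto N+1-i$. We observe
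\[
R=X_N\circ\pi
\]
for an unknown relabeling $\pi$. A relabeling $\hat\sigma$ \emph{unshuffles} $R$ if $\pi\circ\hat\sigma$ is a reflection.

We call $X$ \emph{reducible} if, for some axis and some $g\ge2$, the $g$ sub-arrays formed by the residue classes of slices modulo $g$ are mutually independent. Otherwise it is \emph{irreducible}.

An array is \emph{finitely dependent}, with range $\rho$, if any two sets of entries at $\ell_\infty$-distance greater than $\rho$ are independent. We call $X$ \emph{short-range} if, for every $\varepsilon>0$, it can be coupled with a finitely dependent self-consistent array $X'$ so that, with probability tending to one, $X_N$ and $X'_N$ differ in at most $\varepsilon N^{D-1}$ entries of every slice.

Poisson patch models are short-range (Section~\ref{sec:app}). So is every finitary factor of an i.i.d.\ field, such as the high-temperature Ising model~\cite{bs}. To see this, truncate the coding radius and apply Theorem~\ref{thm:janson} to the number of truncated entries in a slice.

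If $X$ is short-range and $\pi$ is uniform, any fixed corner of $R$ converges in law to an i.i.d.\ array. Indeed, the slices of the corner come from distant positions, where $X'$ is i.i.d., and each of its entries differs from that of $X'$ with probability at most $\varepsilon+o(1)$. Thus the Aldous--Hoover limit retains only the law of one entry.

The following \emph{parity array} shows what a general method has to handle. Let $D=2$, $e=(1,1)$ and $X_v=(x^1_v,x^2_v,x^3_v)$, where $x^1$ and $x^2$ consist of independent uniform signs and
\begin{equation}\label{eq:parity}
x^3_v=x^1_{v-2e}\,x^2_{v-e}.
\end{equation}
This array is finitely dependent. It is irreducible, because the three signs in Eq.~(\ref{eq:parity}) have product one, whereas $x^2_{v-e}$ would be independent of the other two in a reducible array. Yet every row and every column is an i.i.d.\ sequence.

Both of our theorems extract from the data a family of sets of slices that depend on each other, and then read the order from that family. A \emph{stencil} is a nonempty translation-invariant family $\cH$ of subsets of $\Z$, each with at least two elements, whose diameters are bounded. Let $\gcd(\cH)$ be the greatest common divisor of the differences occurring within its members.

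\begin{proposition}\label{prop:rigid}
For any stencils $\cH,\cH'$, with $g=\gcd(\cH)$ and $g'=\gcd(\cH')$, there is a constant $C$ with the following property. Let $\sigma$ be a permutation of $[N]$ and $E\subset[N]$, and suppose that $T\in\cH'\Leftrightarrow\sigma(T)\in\cH$ for all $T\subset[N]\setminus E$.
\begin{enumerate}
\item[(a)] For all but $C(|E|+1)$ indices $i$, $\{\sigma(i-g'),\sigma(i+g')\}=\{\sigma(i)-g,\sigma(i)+g\}$.
\item[(b)] If $E=\emptyset$, $g'=1$ and $N\ge C$, then $\sigma$ is the identity or the reversal.
\end{enumerate}
\end{proposition}

This is a finite version of the known fact that isomorphisms between Cayley graphs of $\Z$ are affine~\cite{loh}. Complete proofs of all propositions are in the Appendix.

%==========================================================
\section{Exact Recovery}\label{sec:exact}
%==========================================================

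Let $Q$ be the joint law of random variables indexed by a finite set $T$ with $|T|\ge2$. Its \emph{score} is the least mutual information across a split,
\[
\kappa(Q)=\min_{\emptyset\ne U\subsetneq T}I_Q(U;T\setminus U).
\]
On a fixed finite space, the score is uniformly continuous in total variation.

Given an array $x$ on $[N]^D$, an axis $d$ and an integer $\ell$, pack the other $D-1$ coordinates with the standard grid of $n=\lfloor N/\ell\rfloor^{D-1}$ disjoint cubes of side $\ell$. For a set $T\subset[N]$ of slices on axis $d$, each cube $W$ gives a pattern $(x_{\{t\}\times W})_{t\in T}$. The \emph{score of $T$ in $x$} is the score of the empirical law of these $n$ patterns. It depends on the order of the other axes, so the axes cannot be treated separately.

A \emph{template} consists of integers $k\ge2$ and $\ell\ge1$, rationals $0<a<b$, and stencils $\cH_1,\ldots,\cH_D$ with $\gcd(\cH_d)=1$ whose members have at most $k$ elements. There are countably many templates. An array \emph{fits} the template if, on every axis $d$, every $T\subset[N]$ with $2\le|T|\le k$ has score greater than $b$ when $T\in\cH_d$, and less than $a$ otherwise.

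\subsection{Wrong Orders Do Not Fit}

\begin{proposition}\label{prop:sound}
Let $X$ be short-range and fix any template. With probability tending to one, every relabeling $\sigma$ for which $X_N\circ\sigma$ fits the template is a reflection.
\end{proposition}

The difficulty is that $\sigma$ may depend on the data. In a matrix, the column order carries about $N\log N$ bits, which is enough to falsify the statistics of any bounded set of rows. We therefore use two union bounds. The first shows that no order can falsify more than $O(\log^2N)$ disjoint sets of slices. By Proposition~\ref{prop:rigid}(a), an order that fits then consists of $O(\log^2N)$ arithmetic progressions. There are so few such orders that a second union bound excludes all false statistics, and Proposition~\ref{prop:rigid}(b) applies.

\subsection{The True Order Fits}

\begin{proposition}\label{prop:complete}
If $X$ is short-range and irreducible, there is a template that $X_N$ fits with probability tending to one.
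\end{proposition}

The stencils consist of the sets whose population score exceeds a threshold. Short range bounds their diameters, and irreducibility makes their greatest common divisors equal to one.

\subsection{Finding the Order}

\begin{proposition}\label{prop:search}
For a fixed template and any array $R$ on $[N]^D$, all relabelings $\sigma$ for which $R\circ\sigma$ fits can be listed in time $N^{O(\log N)}$.
\end{proposition}

A suitable seed of $O(\log N)$ cubes approximates all the scores at once. Given the seed and the first few slices, each further slice is forced. Algorithm~\ref{alg} runs this search through a fixed enumeration of the templates.

\begin{algorithm}[h]
\caption{Universal Unshuffling}\label{alg}
\begin{algorithmic}
\REQUIRE An array $R$ on $[N]^D$
\ENSURE A relabeling $\hat\sigma$
\FOR{$j=1,\ldots,N$}
\STATE List the $\sigma$ for which $R\circ\sigma$ fits the $j$th template (Proposition~\ref{prop:search});
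\STATE If the list is nonempty, return its first element;
\ENDFOR
\STATE Return the identity;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Let $X$ be a short-range self-consistent array in dimension $D\ge2$.
\begin{enumerate}
\item[(a)] If $X$ is irreducible, then with probability tending to one Algorithm~\ref{alg} unshuffles $X_N\circ\pi$ for every $\pi$, in time $N^{O(\log N)}$. The implied constant depends on the law of $X$.
\item[(b)] If $X$ is reducible and $\pi$ is uniform, then for infinitely many $N$ no procedure unshuffles $X_N\circ\pi$ with probability greater than $1/2$, even if it knows the law of $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $j$ be the index of the template in Proposition~\ref{prop:complete}. With probability tending to one, $X_N$ fits it and the conclusion of Proposition~\ref{prop:sound} holds for the first $j$ templates. On this event the algorithm stops by step $j$, and its output is correct.

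(b) Suppose the classes modulo $g$ on some axis are independent, and let $N>2$ be a multiple of $g$. Let $\alpha$ exchange slices $i$ and $i+1$ on that axis for all $i\equiv1\pmod g$. Then $X_N\circ\alpha$ has the law of $X_N$, so $(R,\pi)$ and $(R,\alpha\circ\pi)$ have the same law. The events that $\pi\circ\hat\sigma$ is a reflection and that $\alpha\circ\pi\circ\hat\sigma$ is a reflection are therefore equally likely. They are disjoint.
\end{proof}

In case (a) the algorithm returns $X_N$ itself up to reflection, so any inference that is possible from the ordered array is possible from the shuffled one, up to that symmetry. Since $\pi$ is arbitrary, the result also covers networks, where rows and columns share one permutation.

\subsection{The Size of the Seed}

For the parity array, no statistic built linearly from sub-matrices of small logarithmic size can even detect that there is an order to find.

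\begin{proposition}\label{prop:low}
Let $R$ be the uniformly shuffled parity array, and let $R_0$ have i.i.d.\ uniform entries in $\{\pm1\}^3$. Let $f$ be any sum of functions, each depending on at most $\frac15\log N$ rows and $\frac15\log N$ columns. Then, uniformly in $f$,
\[
|\E f(R)-\E f(R_0)|\le o(1)\sqrt{\operatorname{Var}f(R_0)}.
\]
\end{proposition}

In the sense of the low-degree method~\cite{kwb}, this is evidence that the running time in Theorem~\ref{thm:exact} is optimal for $D=2$. It is not a lower bound for all algorithms.

%==========================================================
\section{Dependence of Arbitrary Range}\label{sec:general}
%==========================================================

We now assume only that $X$ is \emph{slice-ergodic}: for each axis $d$, it is ergodic under the translations with $v_d=0$. Every mixing array has this property. No rate of convergence is available, and we replace concentration by entropy. The reason this works is that a relabeling can be described with $O(N\log N)=o(N^D)$ bits.

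\subsection{The Period of an Axis}

Fix an axis. For a finite set $T\subset\Z$ of slices, let
\[
h(T)=\lim_{\ell\to\infty}\ell^{-(D-1)}H\bigl(X_{T\times[\ell]^{D-1}}\bigr).
\]
This function is monotone, submodular and translation-invariant. Put $h(T\mid F)=h(T\cup F)-h(F)$. It decreases in $F$, and we extend it to infinite $F$ by taking the limit. The \emph{profile} of the axis is the entropy that remains given the remote past,
\[
r(T)=\lim_{n\to\infty}h\bigl(T\mid(-\infty,-n]\bigr).
\]
It is again monotone, submodular and translation-invariant. For $|T|\ge2$ put
\[
\kappa_r(T)=\min_{\emptyset\ne U\subsetneq T}\bigl[r(U)+r(T\setminus U)-r(T)\bigr].
\]
The \emph{period} $g$ of the axis is the greatest common divisor of the differences within the sets with $\kappa_r(T)>0$. If there are no such sets we put $g=\infty$, and the residue classes modulo $g$ are the single slices.

\begin{proposition}\label{prop:indep}
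If $X$ is ergodic, the residue classes of slices modulo $g$ are conditionally independent given the skeleton $\Pi$.
\end{proposition}

\subsection{The Profile Survives Shuffling}

Let $K$ denote prefix Kolmogorov complexity~\cite{lv}. For an array $x$ on $[N]^D$ and $F\subset[N]$, let $x[F]$ be the sub-array formed by the slices in $F$, encoded together with $N$ and $F$.

\begin{proposition}\label{prop:code}
If $X$ is slice-ergodic, then in probability
\begin{equation}\label{eq:typical}
N^{-D}\max_{F\subset[N]}\bigl|K(X_N[F])-N^{D-1}r(F)\bigr|\to0 .
\end{equation}
\end{proposition}

For $F=[N]$ this is the familiar equality of complexity and entropy, which goes back to Brudno~\cite{brudno}. We need it for all $2^N$ sets at once.

Call a sequence of arrays $x_N$, with $N$ running through an infinite set, \emph{typical} for $X$ if the frequency of every finite pattern converges to its probability and Eq.~(\ref{eq:typical}) holds for $x_N$ on every axis. By Proposition~\ref{prop:code}, the ergodic theorem and a diagonal argument, there are sets $\mathcal G_N$ with $P(X_N\in\mathcal G_N)\to1$ such that every sequence drawn from them is typical.

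\subsection{The Profile Determines the Order}

\begin{proposition}\label{prop:profile}
Let $r,r'$ be profiles with periods $g,g'$, where $g<\infty$. Suppose that permutations $\sigma$ of $[N]$ satisfy $\max_{F\subset[N]}|r(\sigma(F))-r'(F)|=o(N)$ along a sequence of $N$. Then $g'<\infty$, and $|\sigma(i+g')-\sigma(i)|=g$ for all but $o(N)$ indices $i$.
\end{proposition}

Profiles are nearly additive on well-separated sets. An error that occurred on many small sets would therefore add up to an error of order $N$. Hence $\sigma$ nearly preserves the profile of every small set outside $o(N)$ slices, and Proposition~\ref{prop:rigid} applies.

\begin{theorem}\label{thm:general}
Let $X$ and $Y$ be slice-ergodic self-consistent arrays in dimension $D\ge2$, with periods $g_1,\ldots,g_D$ and $g'_1,\ldots,g'_D$.
\begin{enumerate}
\item[(a)] On each axis $d$, the classes of slices of $X$ modulo $g_d$ are independent given the skeleton. If all $g_d=\infty$, all entries are independent given the skeleton.
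\item[(b)] Let $x_N$ and $y_N$ be typical for $X$ and $Y$, and let $\sigma$ be relabelings such that $y_N$ and $x_N\circ\sigma$ differ in $o(N^D)$ entries. If $g_d<\infty$, then $g'_d<\infty$ and
\[
|\sigma_d(i+g'_d)-\sigma_d(i)|=g_d\quad\text{for all but }o(N)\text{ indices }i .
\]
\item[(c)] If in (b) all periods of $X$ and $Y$ equal one, then $Y$ has the law of $X$ with some of its axes reversed.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:indep}, applied to one axis after another for the last assertion.

For (b), each of $y_N[F]$ and $x_N[\sigma_d(F)]$ can be computed from the other, given $\sigma$ and a list of the differing entries. This information takes $o(N^D)$ bits. Their complexities therefore differ by $o(N^D)$, uniformly in $F$. Eq.~(\ref{eq:typical}) now gives the hypothesis of Proposition~\ref{prop:profile}.

For (c), fix $L$. By (b), all but $o(N^D)$ cubes of side $L$ in $y_N$ are reflected copies of distinct cubes in $x_N$. Passing to pattern frequencies, for every $L$, shows that the law of $Y$ is bounded above by the sum of the $2^D$ reflections of the law of $X$. Distinct ergodic laws are mutually singular, so it equals one of them.
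\end{proof}

Part (b) is a statement about Bayesian inference. Let $\pi$ be uniform, and draw $\pi'$ from the posterior law of $\pi$ given $R$. Then $R\circ\pi'^{-1}$ has the law of $X_N$, so both arrays lie in $\mathcal G_N$ with probability tending to one. Thus a single posterior draw identifies all but a vanishing fraction of the pairs of slices at distance $g_d$.

Part (c) gives identifiability. If two slice-ergodic laws with all periods one are not reflections of each other, the total variation distance between their shuffled versions tends to one. Otherwise, for infinitely many $N$, some array would be a relabeling of a member of each of the two sets $\mathcal G_N$. By part (a), both conclusions apply, with all periods one, to every irreducible factor of an i.i.d.\ field.

\subsection{Sharpness}

A skeleton can hide the order. Let $U$ be uniform on $\Z/5\Z$ and let $f:\Z/5\Z\to(0,1)$ be injective. Given $U$, take independent Bernoulli entries with means $f(U+i+j)$, or with means $f(U+2i+2j)$. These two arrays are slice-ergodic and are not reflections of each other. Their shuffled laws coincide whenever $5$ divides $N$.

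The exceptional indices in Theorem~\ref{thm:general}(b) are also unavoidable. Take a two-dimensional factor of an i.i.d.\ field with correlated neighbors on both axes. Overwrite it with a blank symbol on an independent Poisson process of horizontal segments, whose lengths exceed $n$ with probability of order $n^{-3/2}$. The result is an irreducible factor of an i.i.d.\ field. But $X_N$ has on the order of $\sqrt N$ completely blank rows, which cannot be told apart.

%==========================================================
\section{Application to Relational Modeling}\label{sec:app}
%==========================================================

A \emph{Poisson patch model} places at each site of $\Z^D$ a Poisson number of boxes, with mean $\lambda\in(0,\infty)$, having that site as lower corner. Each box receives side lengths and a positive rate, independently of the other boxes and from a common law. We assume that its volume has a finite fourth moment. Given the boxes, the entries are independent, and the law of an entry is a fixed function of the rates of the boxes covering it. The model is \emph{monotone} if the entries are Bernoulli with mean $\varphi(\text{sum of these rates})$ for a strictly increasing $\varphi$, and on every axis the side length exceeds one with positive probability.

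For $0<\theta<1$, the patches of SPP with budget $\tau$ correspond to $\lambda=\tau(1-\theta)^D$ and independent side lengths with $P(l)=(1-\theta)\theta^{l-1}$. The link function in~\cite{spp} is strictly increasing. One change is needed: the rates in~\cite{spp} are computed from the arrival times of all patches on the array, so they change as the array grows. To make the entries self-consistent, we give each patch a rate that does not depend on the array, for example an exponential cost divided by its volume.

\begin{proposition}\label{prop:spp}
Every Poisson patch model is short-range. Every monotone model is irreducible, and with probability tending to one the $N-1$ pairs of slices closest in Hamming distance on each axis are exactly the neighboring pairs.
\end{proposition}

Hamming distances do not depend on the order of the other axes, so a monotone model can be unshuffled with $O(N^{D+1})$ arithmetic operations. The posterior of the permutations consequently concentrates on the true order and its reflections. For categorical likelihoods or links that are not monotone, Theorem~\ref{thm:exact} applies whenever the model is irreducible.

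%==========================================================
\section{Conclusion}
%==========================================================

Shuffling a short-range self-consistent array makes every bounded sample look like noise, yet it leaves the whole array recoverable unless the array is an interleaving of independent parts. For slice-ergodic arrays, the only further obstruction to finding almost all neighbors is a skeleton of zero entropy. We have not determined which skeletons can themselves be unshuffled, nor exactly which laws can be unshuffled in polynomial time.

\section*{Proof for Proposition~\ref{prop:rigid}}

\begin{proof}
\emph{Infinite graphs.} For a finite nonempty set $S=-S$ of nonzero integers, let $\Gamma(S)$ be the graph on $\Z$ joining integers whose difference lies in $S$. We claim that any isomorphism $\phi$ from a component of $\Gamma(S')$ to a component of $\Gamma(S)$ is affine. We use induction on $|S|=|S'|$, and rescale so that both components are $\Z$.

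Call a two-way infinite path \emph{straight} if each finite subpath is the only shortest path between its ends. Two different consecutive steps can be exchanged, so a straight path has a constant step $t$. If $|t|<s:=\max S$, then $s$ steps of size $t$ can be replaced by $|t|$ steps of size $\pm s$. Conversely, paths with constant step $s$ are straight. So the straight paths are exactly the $s$ residue classes modulo $s$.

It follows that $\max S'=s$ and that $\phi(x+ms)=\phi(x)\pm ms$, with a sign depending only on the class of $x$. The graph distance between $x+ms$ and $x'+ms$ does not depend on $m$, so all the signs agree. Replacing $\phi$ by $-\phi$ if necessary, $\psi(x)=\phi(x)-x$ has period $s$.

If $|S|=2$, then $s=1$ and we are done. Otherwise $\phi$ remains an isomorphism when the edges of length $s$ are deleted. By induction it is affine on each class modulo $u=\gcd(S'\setminus\{\pm s\})$. As $\psi$ is bounded, it is constant on these classes. It has the coprime periods $u$ and $s$, so it is constant. This proves the claim.

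\emph{Part (a).} Let $\Gamma$ and $\Gamma'$ join two integers when they lie in a common member of $\cH$ and $\cH'$, respectively. By the claim and K\"onig's lemma there is a radius $M\ge g'$, large enough that the $M$-ball of $\Gamma'$ about $i$ contains $i\pm g'$, with the following property. Every isomorphism from that ball onto the $M$-ball of $\Gamma$ about $j$, taking $i$ to $j$, takes $\{i\pm g'\}$ to $\{j\pm g\}$.

Let $L$ be $M+1$ times the largest diameter in either stencil. Discard $i$ if it lies within $L$ of $E\cup(\Z\setminus[N])$, or if $\sigma(i)$ lies within $L$ of $\sigma(E)\cup(\Z\setminus[N])$. This discards $O(|E|+1)$ indices. For any other $i$, every member of $\cH'$ meeting the ball about $i$ is mapped into $\cH$, and every member of $\cH$ meeting the ball about $\sigma(i)$ is mapped by $\sigma^{-1}$ into $\cH'$. So $\sigma$ is an isomorphism between the two balls, and (a) follows.

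\emph{Part (b).} For large $N$ some index is not discarded. Hence the number of members containing a given integer is the same for $\cH$ and $\cH'$. Let $L<i\le N-L$, and let $j$ be in the ball about $i$. All members of $\cH'$ containing $j$ lie in $[N]$. By counting, their images are all the members of $\cH$ containing $\sigma(j)$. Thus $\sigma$ is an isomorphism of balls at every such $i$, wherever $\sigma(i)$ lies.

So $\sigma$ is affine on $(L,N-L]$ with slope $\pm g$. Its values lie in $[N]$, which forces $g=1$ for large $N$. After a reversal we may assume that $\sigma(i)=i+z$ on this interval, and then $\cH=\cH'$.

Let $s$ be the largest diameter in $\cH$. Suppose that $1\le i\le L$ and that $\sigma(j)=j+z$ for $i<j\le N-L$. Take $T\in\cH$ with minimum $i$ and maximum $i+s$. Since $\sigma(T)\in\cH$ contains $i+s+z$, we have $i+z\le\sigma(i)\le i+2s+z$. All of these values except $i+z$ are already taken, so $\sigma(i)=i+z$. By induction, and the same argument at the other end, this holds on all of $[N]$. Hence $z=0$.
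\end{proof}

\section*{Proof for Proposition~\ref{prop:sound}}

\begin{proof}
Write $\|\cdot\|$ for total variation distance and put $w=k\ell^{D-1}$. Choose $\eta>0$ so that pattern laws at distance at most $4\eta$ have scores differing by less than $b-a$. Take the approximation $X'$ for $\varepsilon=\eta/(2w)$, with range $\rho$. We work on the event that each slice contains at most $\varepsilon N^{D-1}$ discrepancies.

Fix an axis $d$, a deterministic relabeling $\sigma$, and $V\subset[N]$ with $2\le|V|\le k$. Let $Q_V$ and $Q'_V$ be the empirical laws of the set $\sigma_d^{-1}(V)$ in $X_N\circ\sigma$ and in $X'_N\circ\sigma$. Thus $V$ lists the true positions of the slices. At most $k\varepsilon N^{D-1}$ of the $n$ cubes contain a discrepancy, so $\|Q_V-Q'_V\|\le\eta$ for large $N$, whatever $\sigma$ and $V$ are.

Put $\bar Q_V=\E Q'_V$, and call $V$ \emph{bad for $\sigma$} if $\|Q'_V-\bar Q_V\|>\eta$. We claim that for disjoint sets $V_1,\ldots,V_q$,
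\begin{equation}\label{eq:tail}
P(V_1,\ldots,V_q\text{ are all bad for }\sigma)\le\bigl(2^{|A|^w}e^{-cn}\bigr)^q,
\end{equation}
where $c=2\eta^2/\chi$ and $\chi=w(2\rho+1)^D$. Indeed, for each bad $V_j$ there is a set of patterns whose frequency exceeds its mean by more than $\eta$. There are at most $2^{|A|^w}$ choices for each $j$. Once they are fixed, a sum of $qn$ indicators exceeds its mean by $\eta qn$. The indicators depend on disjoint sets of at most $w$ entries, and each of these sets is within distance $\rho$ of fewer than $\chi$ others. Greedy coloring and Theorem~\ref{thm:janson} give Eq.~(\ref{eq:tail}).

Up to renaming its indices, $\bar Q_V$ is unchanged by two operations:
\begin{enumerate}
\item[(i)] translating $V$;
\item[(ii)] when $V=U\cup U'$ with $U$ and $U'$ at distance greater than $\rho$, translating $U'$ to another position at distance greater than $\rho$ from $U$.
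\end{enumerate}
If two sets related in either way are not bad, their laws $Q_V$ are within $4\eta$. So if $X_N\circ\sigma$ fits the template, both or neither are images under $\sigma_d$ of members of $\cH_d$.

\emph{First union bound.} Take $q=\lceil\log^2N\rceil$. There are $(N!)^D$ relabelings and at most $N^{kq}$ choices of $V_1,\ldots,V_q$, while $n\ge\lfloor N/\ell\rfloor$. By Eq.~(\ref{eq:tail}), with probability tending to one, no $\sigma$ has $q$ disjoint bad sets on any axis. The union $J$ of a maximal disjoint family of bad sets then has at most $kq$ elements and meets every bad set.

Suppose that $X_N\circ\sigma$ fits. Let $\mathcal V$ consist of the sets $\sigma_d(T)$ that avoid $J$, where $T\in\cH_d$ and $T\subset[N]$. This family is nonempty for large $N$, and each index lies in a bounded number of its members.

No $V\in\mathcal V$ has consecutive elements more than $\rho$ apart. Otherwise, let $U'$ be the part of $V$ before its first such gap, and let $U$ be the rest. Since $U'$ has diameter at most $k\rho$, it has $N-O(\log^2N)$ translates in $[N]\setminus J$ at distance greater than $\rho$ from $U$. By (ii), each gives a member of $\mathcal V$ containing $U$, which is impossible.

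The translates of the members of $\mathcal V$ therefore form a stencil $\cH$ with diameters at most $k\rho$. There are only finitely many such stencils. By (i), the hypothesis of Proposition~\ref{prop:rigid} holds for $\sigma_d$, with $\cH'=\cH_d$ and $E=\sigma_d^{-1}(J)$. Part (a) shows that $\sigma_d(i+1)-2\sigma_d(i)+\sigma_d(i-1)=0$ for all but $O(\log^2N)$ indices, with a deterministic constant. This holds on every axis. Hence $\sigma$ belongs to a deterministic set $\Sigma_N$ of size $\exp(O(\log^3N))$.

\emph{Second union bound.} Apply Eq.~(\ref{eq:tail}) with $q=1$ to the relabelings in $\Sigma_N$. With probability tending to one, none of them has a bad set. For a relabeling that fits, the preceding argument then applies with $J=\emptyset$. Proposition~\ref{prop:rigid}(b) shows that it is a reflection.
\end{proof}

\section*{Proof for Proposition~\ref{prop:complete}}

\begin{proof}
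Fix an axis, and let $P^\ell_T$ be the law of $(X_{\{t\}\times[\ell]^{D-1}})_{t\in T}$. We first establish two facts for fixed $k$ and $\ell$. They do not use irreducibility.

Take any $\eta>0$, and use the notation of the previous proof with $\sigma$ the identity. Then $\bar Q_T$ is the analogue of $P^\ell_T$ for $X'$. By Eq.~(\ref{eq:tail}), $\|Q_T-\bar Q_T\|\le2\eta$ for all $T$ with probability tending to one. Since $\E Q_T=P^\ell_T$, letting $N\to\infty$ gives $\|P^\ell_T-\bar Q_T\|\le2\eta$ for every $T$. As $\eta$ is arbitrary,
\begin{equation}\label{eq:uniform}
\max_{T\subset[N],\ 2\le|T|\le k}\|Q_T-P^\ell_T\|\to0\quad\text{in probability}.
\end{equation}
Moreover, $\bar Q_T$ is a product across any gap longer than $\rho$. So $\kappa(P^\ell_T)\to0$ as the diameter of $T$ grows with $|T|\le k$. Up to translation, only finitely many such sets have score above any positive level.

Let $g$ be the greatest common divisor of the differences within all sets $T$ such that $\kappa(P^\ell_T)>0$ for some $\ell$. Put $g=2$ if there are no such sets. Suppose that $g\ge2$. For every $\ell$, any set meeting two classes modulo $g$ then splits into two independent parts. By induction on $|T|$, every $P^\ell_T$ is the product of its marginals on the classes. So $X$ is reducible, a contradiction.

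On each axis we can thus choose finitely many sets of positive score whose differences have greatest common divisor one. Scores do not decrease with $\ell$, so one pair $k,\ell$ serves for all of them. Choose rationals $0<a<b$ below their scores so that $[a,b]$ contains no value $\kappa(P^\ell_T)$ with $|T|\le k$, on any axis. This is possible because these values accumulate only at zero. Let $\cH_d$ consist of the sets of size at most $k$ whose score on axis $d$ exceeds $b$. By Eq.~(\ref{eq:uniform}), $X_N$ fits this template with probability tending to one.
\end{proof}

\section*{Proof for Proposition~\ref{prop:search}}

\begin{proof}
Suppose that $R\circ\sigma$ fits, and fix an axis $d$. Choose $\eta$ so that laws within $\eta$ have scores within $(b-a)/2$. Sample $m$ of the $n$ cubes independently and uniformly. By Hoeffding's inequality, the probability that the sampled and full empirical laws differ by more than $\eta$ for some $T$ is at most $N^k2^{|A|^w}e^{-2\eta^2m}$, where $w=k\ell^{D-1}$. This is less than one for some $m=O(\log N)$ computable from the template. So there is a list of $m$ cubes on which the score of $T$ exceeds $(a+b)/2$ exactly when $T\in\cH_d$.

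In the labels of $R$, this list is specified by $m\ell(D-1)$ slice labels. Guess these labels, together with $\sigma_d(1),\ldots,\sigma_d(s)$, where $s$ is the largest diameter in $\cH_d$. There are $N^{O(\log N)}$ guesses.

Suppose that the guess is right and that $\sigma_d(1),\ldots,\sigma_d(i-1)$ are known, where $i>s$. Take $T\in\cH_d$ with minimum $i-s$ and maximum $i$. For $j>i$, the set $(T\setminus\{i\})\cup\{j\}$ has diameter greater than $s$ and is not in $\cH_d$. Hence $\sigma_d(i)$ is the only unused slice that, together with $\sigma_d(T\setminus\{i\})$, has sampled score above $(a+b)/2$.

Each guess thus produces at most one candidate for $\sigma_d$ in polynomial time, and the right guess produces $\sigma_d$. Combine the candidates for the $D$ axes, and test each combination against the template.
\end{proof}

\section*{Proof for Proposition~\ref{prop:low}}

\begin{proof}
Let $s=\lfloor\frac15\log N\rfloor$. For a set $S$ of signs of the array, let $\chi_S$ be their product. These functions are orthonormal under $R_0$, and $f$ is a combination of those for which $S$ meets at most $s$ rows and $s$ columns. By the Cauchy--Schwarz inequality it suffices to show that $\sum_S(\E\chi_S(R))^2\to0$, the sum being over these nonempty $S$.

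The triples in Eq.~(\ref{eq:parity}) partition the signs and are mutually independent. So $\E\chi_S(R)$ is the probability that $\pi$ maps $S$ to a union of triples. If $S$ meets $u$ rows, this requires their true positions to form runs of length at least three. That has probability at most $p_u=2^uN^{u/3}/\binom Nu$, and the same bound holds independently for the columns.

At most $\binom Nu\binom Nv8^{uv}$ sets meet $u$ rows and $v$ columns. We have $\binom Nup_u^2\le(4sN^{-1/3})^u$ and $8^{uv}\le8^{s(u+v)/2}\le N^{3(u+v)/10}$. The sum is therefore at most
\[
\Bigl(\sum_{u\ge1}(4sN^{-1/30})^u\Bigr)^2\to0 .\qedhere
\]
\end{proof}

\section*{Two Estimates for Profiles}

\paragraph{Large sets.}
The chain rule gives $h([L])/L\to\bar h$ and $h([L]\mid(-\infty,0])=L\bar h$. Given $\varepsilon>0$, choose $L$ with $h([L])\le L(\bar h+\varepsilon)$. Cover $[N]$ by consecutive intervals $B$ of length $L$, let $B^-$ be the set of integers to the left of $B$, and put $S(F)=\sum_Bh(F\cap B)$. For $U\subset B$, submodularity gives
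\[
h(U)-h(U\mid B^-)\le h(B)-h(B\mid B^-)\le\varepsilon L .
\]
The chain rule also gives $r(F)\ge\sum_Bh(F\cap B\mid B^-)$. Hence, for all $F\subset[N]$,
\begin{equation}\label{eq:large}
S(F)-\varepsilon(N+L)\le r(F)\le h(F)\le S(F).
\end{equation}
In particular, $h(F)-r(F)=o(N)$ uniformly in $F\subset[N]$.

\paragraph{Separated sets.}
Put
\[
\delta_k(n)=\sup_{1\le|V|\le k}\bigl[r(V)-h(V\mid(-\infty,\min V-n])\bigr].
\]
We show by induction on $k$ that $\delta_k(n)\to0$ as $n\to\infty$. For each fixed $V$ the bracket tends to zero by the definition of $r$, which settles $k=1$. Fix $M$. Up to translation, only finitely many $V$ have all gaps shorter than $M$. Split any other $V$ at a gap of length at least $M$. The chain rule and subadditivity of $r$ bound its bracket by $\delta_{k-1}(n)+\delta_{k-1}(M)$. Thus $\limsup_n\delta_k(n)\le\delta_{k-1}(M)$ for every $M$, as required.

Now let $V_1,\ldots,V_q$ have at most $k$ elements each, and let points of different sets be at least $n$ apart. The sets may interlace. List their union in increasing order and cut it into maximal runs belonging to one set. There are at most $qk$ runs, separated by gaps of at least $n$. By the chain rule, each run $U$ contributes at least $r(U)-\delta_k(n)$. Subadditivity within each $V_j$ gives
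\begin{equation}\label{eq:separated}
0\le\sum_{j=1}^qr(V_j)-r\Bigl(\bigcup_{j=1}^qV_j\Bigr)\le qk\,\delta_k(n).
\end{equation}
In particular, $\kappa_r(T)\to0$ as the diameter of $T$ grows with $|T|\le k$.

\section*{Proof for Proposition~\ref{prop:indep}}

\begin{proof}
A set meeting two classes modulo $g$ has $\kappa_r=0$. By induction on the size of the set, $r$ is additive over the classes.

Let $U$ be a finite subset of one class, $V$ a finite set outside that class, and $W$ a cube in $\Z^{D-1}$. Let $n$ exceed the diameter of $U\cup V$, and be a multiple of $g$ if $g<\infty$. No class meets both $F_1=(U+n\Z)\cap[N]$ and $F_2=(V+n\Z)\cap[N]$. So $r(F_1\cup F_2)=r(F_1)+r(F_2)$, and Eq.~(\ref{eq:large}) gives
\[
h(F_1)+h(F_2)-h(F_1\cup F_2)=o(N).
\]
Thus the slices in $U+n\Z$ and those in $V+n\Z$ have zero mutual information per entry.

For finite $\Lambda\subset\Z^D$, let $e_n(\Lambda)$ be the limit of $H(X_{\Lambda+nG})/|G|$ as the box $G$ grows. Mutual information decreases when entries are dropped, so
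\[
e_n(U\times W)+e_n(V\times W)=e_n((U\cup V)\times W).
\]
Conditioning on $\Pi$ does not change $e_n$. Subadditivity and Theorem~\ref{thm:rw} then give $e_n(\Lambda)\to H(X_\Lambda\mid\Pi)$ as $n\to\infty$. Hence $X_{U\times W}$ and $X_{V\times W}$ are independent given $\Pi$. Each class is therefore conditionally independent of the union of the others, which proves mutual independence.
\end{proof}

\section*{Proof for Proposition~\ref{prop:code}}

\begin{proof}
Take $\varepsilon$, $L$ and $S(F)$ as in Eq.~(\ref{eq:large}), and let $W=[\ell]^{D-1}$. For every $U\subset[L]$ fix two Shannon codes: one for $X_{U\times W}$, and one for the rest of $X_{[L]\times W}$ given $X_{U\times W}$. Their lengths $\lambda_U$ and $\lambda'_U$ are bounded functions on the patterns of positive probability. For large $\ell$ and all $U$,
\[
\E\lambda_U\le|W|\,(h(U)+\varepsilon),\qquad
\E\lambda'_U\le|W|\,(h([L])-h(U)+\varepsilon).
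\]
The code tables are finite and cost $O(1)$ bits.

For an interval $B\subset[N]$ of the covering, sum any one of these finitely many length functions over all translates of $W$ in $B\times[N]^{D-1}$. By slice-ergodicity and the mean ergodic theorem, the sum differs from $N^{D-1}$ times its one-cube mean by $o(N^{D-1})$ in $L^1$. The total of these errors, over all $B$ and all the functions, is $o_P(N^D)$. This total does not depend on $F$.

The translates of $W$ fall into $|W|$ grids of disjoint cubes. For each $B$ and each code, use the grid with the least total length, which is at most the average over the grids. Naming $F$ and the grids, and writing out the entries near the boundary, costs $O(N^{D-1})$ bits. The first codes describe $X_N[F]$, and the second describe $X_N$ given $X_N[F]$. So, uniformly in $F$,
\begin{align*}
K(X_N[F])&\le N^{D-1}S(F)+\varepsilon N^D+o_P(N^D),\\
K(X_N)&\le K(X_N[F])+(\bar h+2\varepsilon)N^D-N^{D-1}S(F)+o_P(N^D).
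\end{align*}
Fewer than $2^{m+1}$ arrays have complexity at most $m$. Theorem~\ref{thm:sm} therefore gives $K(X_N)\ge\bar hN^D-o_P(N^D)$. The second inequality becomes
\[
K(X_N[F])\ge N^{D-1}S(F)-2\varepsilon N^D-o_P(N^D).
\]
Together with the first inequality and Eq.~(\ref{eq:large}), this proves the claim, since $\varepsilon$ is arbitrary.
\end{proof}

\section*{Proof for Proposition~\ref{prop:profile}}

\begin{proof}
For $k\ge2$ and $a>0$, let $\cH$ and $\cH'$ consist of the sets of size at most $k$ with $\kappa_r>a$ and $\kappa_{r'}>a$, respectively. By Eq.~(\ref{eq:separated}) their diameters are bounded, and the values of $\kappa_r$ and $\kappa_{r'}$ on sets of size at most $k$ accumulate only at zero. Choose $k$ large and $a$ small, with $a$ different from all these values, so that $\gcd(\cH)=g$, and also $\gcd(\cH')=g'$ if $g'<\infty$. Choose $\eta>0$ so that no value lies within $3\eta$ of $a$.

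Call $T\subset[N]$ \emph{distorted} if $|T|\le k$ and $|r(\sigma(T))-r'(T)|>\eta$. Take a maximal disjoint family of distorted sets, of size $q$. We show that $q=o(N)$.

Fix $n$ with $k(\delta_k(n)+\delta'_k(n))\le\eta/2$, where $\delta'_k$ belongs to $r'$. At least $q/2$ of the sets are distorted in the same direction. Each set is at distance less than $n$ from at most $2kn$ others, and the same is true of their images under $\sigma$. We can therefore select $q'\ge q/(8kn+2)$ sets, distorted in the same direction, that are at least $n$ apart both before and after applying $\sigma$. For their union $F$, Eq.~(\ref{eq:separated}) gives $|r(\sigma(F))-r'(F)|\ge q'\eta/2$. By hypothesis, $q=o(N)$.

The union $E$ of the maximal family has size $o(N)$ and meets every distorted set. For $T\subset[N]\setminus E$ with $2\le|T|\le k$ we get $|\kappa_r(\sigma(T))-\kappa_{r'}(T)|\le3\eta$, so $T\in\cH'$ if and only if $\sigma(T)\in\cH$. For large $N$ some member of $\cH$ lies in $[N]\setminus\sigma(E)$. Hence $\cH'$ is nonempty and $g'<\infty$. Proposition~\ref{prop:rigid}(a) completes the proof.
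\end{proof}

\section*{Proof for Proposition~\ref{prop:spp}}

\begin{proof}
Generate each entry from the rates covering it and its own uniform variable. Call a box \emph{large} if one of its sides exceeds $\rho$, and obtain $X'$ by deleting the large boxes. Then $X'$ is self-consistent and finitely dependent.

In a slice $S$ of $[N]^D$, the number of discrepancies is at most $Z=\sum|\Box\cap S|$, summed over the large boxes $\Box$. The $j$th cumulant of this Poisson sum is the integral of $|\Box\cap S|^j\le|\Box\cap S|\,|\Box|^{j-1}$ against the intensity of large boxes. It is at most $\lambda N^{D-1}\,\E[\,|\Box|^j;\ \Box\text{ large}\,]$. For large $\rho$ we thus have $\E Z\le\varepsilon N^{D-1}/2$, and the fourth central moment of $Z$ is $O(N^{2(D-1)})$. So $P(Z>\varepsilon N^{D-1})=O(N^{-2(D-1)})$. A union bound over the $DN$ slices shows that $X$ is short-range.

Now let the model be monotone, and let $e$ be the unit vector of an axis. For $t\ge1$, let $\mathcal F_t$ be generated by the boxes covering both $0$ and $te$, and let $C_t$ be their total rate. The total rates at $0$ and $te$ are $C_t+U_t$ and $C_t+U'_t$, where the three terms are independent. The two sums have the same law, so Laplace transforms show that $U_t$ and $U'_t$ do too. With $f_t(c)=\E\varphi(c+U_t)$,
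\[
\operatorname{Cov}(X_0,X_{te})=\operatorname{Var}f_t(C_t)=\operatorname{Var}\E[X_0\mid\mathcal F_t].
\]
Boxes are convex, so $\mathcal F_t$ decreases with $t$ and the covariance does not increase. The drop from $t=1$ to $t=2$ is $\E\operatorname{Var}(f_1(C_1)\mid\mathcal F_2)$. It is positive, because $f_1$ is strictly increasing and $C_1-C_2$ is nonconstant and independent of $\mathcal F_2$.

Neighboring entries are therefore correlated on every axis, and $X$ is irreducible. Also, $P(X_0\ne X_{te})$ is smaller for $t=1$ than for every $t\ge2$, by a fixed margin. Eq.~(\ref{eq:uniform}) with $k=2$ and $\ell=1$ shows that the normalized Hamming distances converge uniformly to these probabilities. This proves the last assertion.
\end{proof}

\end{document}
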